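# First-Order Regret under Arbitrary Feedback: A Classification of Finite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-order regret bound scales with the loss $L^*$ of the best action instead of the horizon $T$. Under partial information, such bounds have been proved one feedback model at a time. We determine which first-order bounds are possible in every finite partial monitoring game. Up to logarithmic factors, the best bound polynomial in $L^*$ is $0$, $\sqrt{L^*}$, $(L^*)^{2/3}$ or $L^*$, or no such bound exists, and we give a criterion for each case. We also find the minimax regret under the promise $L^*\le L$ as a function of both $L$ and $T$. The case $L=T$ is the classical four-way classification of partial monitoring. The case $L=0$ is much richer. There the regret is $T^\alpha$, and the possible positive exponents are exactly the numbers $2/(2+h)$, where $h$ is the largest expected absorption time in a finite Markov chain driven by fair coins. Above $1/2$ these exponents are $1,\frac23,\frac47,\frac8{15},\dots$, and every rational in $[0,2/5]$ occurs. One log-barrier algorithm attains all of our upper bounds.

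## 1 Introduction

An online learner should do better on easy data than its worst-case guarantee suggests. A standard way to make this precise is a *first-order* bound, in which the horizon $T$ is replaced by the total loss $L^*$ of the best action [18]. With full information and finitely many actions, regret of order $\sqrt{L^*}$ is always available. With partial information, separate arguments have been needed for bandits [3, 9], semi-bandits [20], bandits with experts [2], linear bandits [12] and feedback graphs [17, 19, 22].

Abernethy et al. [1] sought a principle behind results of this kind. They traced first-order bounds to stability in the sense of differential privacy, found that the log barrier has a particularly strong form of it, and anticipated extensions to richer feedback. Stability of a given algorithm is only a sufficient condition, however. It does not say which problems have a first-order bound, or what the best bound is. For zero-order bounds, which depend on $T$ alone, this question has a well-known answer: every finite partial monitoring game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ [4, 15].

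In this paper we answer the first-order question at the same level of generality. To our knowledge no such classification was known, and it cannot be obtained by substituting $L^*$ for $T$. A game with $\sqrt T$ regret may be just as hard when $L^*=0$. Knowing $L^*$ in advance may reduce the regret by a polynomial factor. Infinitely many new rates appear.

Our subject is the dependence on $L^*$ and $T$. As in the classical theorem, the constants in the classification depend on the game, and the specialized results above have better dependence on the number of actions. Our contributions are as follows.

- We give a *one-round formula* that determines which regret guarantees can be met simultaneously at different loss levels, up to factors polynomial in the number of actions and $\log T$. A log-barrier algorithm meets them (Lemma 3.1).
- We determine the *minimax regret for every loss budget and horizon* in every finite game, up to a factor $\log T$ (Theorem 3.2).
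- We identify the *exact set of regret exponents at $L^*=0$* (Theorem 3.4).
- We prove a *five-way classification of first-order bounds* for learners that do not know $L^*$ (Theorem 4.1).

## 2 Preliminaries

We write $f\lesssim g$ if $f\le Cg$ for a constant that depends only on the game (and on $\beta$, when an exponent $\beta$ is fixed). We write $f\asymp g$ if $f\lesssim g\lesssim f$. Complete proofs are in the appendix.

### 2.1 Online learning with partial monitoring

A *game* has $N\ge2$ actions, $M$ outcomes and a finite feedback alphabet. When action $c$ meets outcome $x$, the learner suffers loss $\ell_c(x)\in[0,1]$. It observes only a symbol, which equals $\sigma$ with probability $s_{c\sigma}(x)$. A *signal* is a pair $(c,\sigma)$ with $s_{c\sigma}\not\equiv0$.

The learner knows the game and a horizon $T\ge2$. An oblivious adversary fixes $x_1,\dots,x_n$ with $0\le n\le T$. The learner, who does not know $n$, plays $c_1,c_2,\dots$. Allowing $n<T$ amounts to padding with announced rounds of zero loss. Let
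$$L^*=\min_b\sum_{t\le n}\ell_b(x_t),\qquad \mathsf{Regret}=\sum_{t\le n}\ell_{c_t}(x_t)-L^*.$$
We denote by $\mathfrak R(L,T)$ the minimax expected regret over sequences with $L^*\le L$.

**Definition 2.1 (First-order exponent).** A game *admits* $\beta\ge0$ if there is a constant $C$ such that, for every $T$, some algorithm has $\mathbb E[\mathsf{Regret}]\le C(1+L^*)^\beta\log^C(2T)$ on all sequences. Its *first-order exponent* $\beta^*$ is the infimum of such $\beta$, or $\infty$ if there is none.

### 2.2 Observability notions motivated by small losses

Let $\mathcal U\subset\mathbb R^M$ be the simplex of distributions over outcomes, and extend $\ell_c$ and $s_{c\sigma}$ linearly to $\mathbb R^M$. The optimal loss and the gap of action $c$ are
$$m(u)=\min_b\ell_b(u),\qquad \Delta_c(u)=\ell_c(u)-m(u).$$

We use the standard geometry of [4]. The *cell* of $c$ is $C_c=\{u\in\mathcal U:\Delta_c(u)=0\}$. An action is *Pareto optimal* if its cell has dimension $M-1$, and these cells cover $\mathcal U$. Two Pareto optimal actions form an *edge* $e=(a,b)$ if $F_e=C_a\cap C_b$ has dimension $M-2$. Write $\ell_e=\ell_a-\ell_b$. A set of signals *observes* $e$ if $\ell_e$ lies in the span of their vectors $s_{c\sigma}$ and the all-ones vector.

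The new ingredient is the set of outcomes on which both ends of the edge lose nothing:
$$Z_e=\{x:\ell_a(x)=\ell_b(x)=0\}.$$
The adversary can use these outcomes without charging either action.

**Definition 2.2 (Prices).** At an edge $e$, an action $c$ is *free* if $\Delta_c=0$ on $F_e$. It is *cheap* if it is not free but $\ell_c=0$ on $Z_e$, and *costly* otherwise. A signal is *quiet* if $s_{c\sigma}=0$ on $Z_e$, and *noisy* otherwise. The *price* of a signal is given by the following table.

| | quiet signal | noisy signal |
|---|---|---|
| free action | $L^{1/2}$ | $T^{1/2}$ |
| cheap action | $L^{2/3}$ | $(LT)^{1/3}$ |
| costly action | $(LT)^{1/3}$ | $T^{2/3}$ |

Let $\psi_e(L,T)$ be the least $p$ such that the signals of price at most $p$ observe $e$, or $\infty$ if there is no such $p$. Let $\psi=\max_e\psi_e$, with $\psi=0$ if there are no edges.

A learner that does not know $L^*$ must also be able to notice what its exploration costs.

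**Definition 2.3 (Self-auditing set).** A set $A$ of actions is *self-auditing* at $e$ if the following holds for every $u\in F_e$: if all quiet signals of actions in $A$ have probability zero under $u$, then $\Delta_c(u)=0$ for all $c\in A$.

The set of free actions is always self-auditing.

## 3 Known budget setting

We first state a key lemma that reduces the sequential problem to a single round. We then use it to compute $\mathfrak R(L,T)$. The proofs are in Appendix A.

### 3.1 Key lemma

For a finite list $V=(v_i)$ of points of $\mathcal U$, define
$$H_c^2(v,v')=\sum_\sigma\Big(\sqrt{s_{c\sigma}(v)}-\sqrt{s_{c\sigma}(v')}\Big)^2,\qquad I_c(V)=\max_{v,v'\in V}H_c^2(v,v').$$

A *target* is a list of pairs $(L_j,R_j)_{j\le J}$ with $L_j\ge2$ and $R_j\ge1$. It asks for regret $R_j$ whenever $L^*\le L_j$. Let $\mathrm{val}$ be the infimum of $\lambda$ such that one algorithm has $\mathbb E[\mathsf{Regret}]\le\lambda R_j$ for all $j$ and all sequences with $L^*\le L_j$. Define
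$$\Gamma=\sup_{V,\,(j_i)}\ \min_c\ \frac{\max_i\Delta_c(v_i)/R_{j_i}}{1/T+\max_i m(v_i)/L_{j_i}+I_c(V)},\tag{1}$$
where each point $v_i$ carries a label $j_i\le J$.

The denominator lists the three ways in which the learner's uncertainty can end: time runs out, a candidate exhausts its loss budget, or the feedback separates two candidates. Lists of $N$ points suffice in (1). Indeed, keeping one maximizer of the numerator for each $c$ can only decrease the denominators.

**Lemma 3.1.** For every game, target and horizon,
$$\frac{\Gamma}{40N^3}\ \le\ \mathrm{val}\ \le\ 1+65\,NJ\log(NJT)\,\Gamma .$$
Given any $\gamma\ge\Gamma$, Algorithm 1 attains the upper bound with $\gamma$ in place of $\Gamma$.

The algorithm keeps two weights for each of the $K=NJ$ *hypotheses* $(b,j)$. This hypothesis states that $b$ is a best action and loses at most $L_j$. Let $\xi(b,j,w)\in\mathbb R^{2K}$ have entries $1$ and $w$ in the two coordinates of $(b,j)$, and zeros elsewhere. The variable $w$ tracks the unspent budget. With $\rho=1/(KT)$ and $\Theta=[1/3,1/\rho]^{2K}$, define the log-barrier potential
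$$\Phi(\theta,\xi)=\sum_{i=1}^{2K}\big(\theta_i(\xi_i+\rho)-\log\theta_i-1\big),\qquad\theta\in\Theta .$$

> **Algorithm 1: Log barrier with optimized exploration**
>
> Set $\theta_1=(1,\dots,1)$. For $t=1,2,\dots$:
>
> 1. **Optimization.** Choose a distribution $q$ over actions and vectors $\theta^{c\sigma}\in\Theta$ to minimize the maximum, over hypotheses $(b,j)$, values $w\in\{1,2\}$ and outcomes $x$, of
> $$\sum_c q_c\Big[\frac{\ell_c(x)-\ell_b(x)}{R_j}+32\gamma\Big(\sum_\sigma s_{c\sigma}(x)\Phi(\theta^{c\sigma},\xi')-\Phi(\theta_t,\xi)\Big)\Big],\tag{2}$$
> where $\xi=\xi(b,j,w)$ and $\xi'=\xi(b,j,w-\ell_b(x)/L_j)$.
> 2. **Sampling.** Play $c_t\sim q$ and observe $\sigma_t$.
> 3. **Update.** Set $\theta_{t+1}=\theta^{c_t\sigma_t}$.

Step 1 is a convex program of polynomial size in the variables $(q_c,\ q_c\theta^{c\sigma})$.

This design follows the exploration-by-optimization method of Lattimore and Szepesvári [16] and Lattimore and György [14]. One-round characterizations of zero-order regret are due to Lattimore [13] and, in terms of Hellinger distance, to Foster et al. [10]. The log barrier was used for first-order bandit bounds in [1, 5, 9], and a Hellinger-type distance in [8]. What we add is the budget coordinate $w$. It gives the learner credit whenever *any* plausible hypothesis spends its budget, which is what makes the two bounds match.

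### 3.2 Minimax regret for every budget

**Theorem 3.2 (Minimax regret with a loss budget).** Every game has a *zero-loss exponent* $\alpha\in[0,1]$ such that, for all $T\ge2$ and $0\le L\le T$,
$$T^\alpha+\min\{L,\psi(L,T)\}\ \lesssim\ 1+\mathfrak R(L,T)\ \lesssim\ \big(T^\alpha+\min\{L,\psi(L,T)\}\big)\log T .$$

*Proof sketch.* Take $J=1$ and $R_1=1$ in (1). Every list lies close to some $F_e$, at a distance comparable to the variation of $\ell_e$ on the list. This gives $\min\{\Gamma,L\}\asymp\min\{\psi,L\}$. If $\Gamma$ is much larger than $L$, the optimal losses on a hard list are much smaller than the gaps, and a polyhedral argument rounds them to zero. What remains is a linear program in the logarithms of finitely many scales, and its value determines $\alpha$. ∎

At $L=T$ we have $\Gamma\le L$, so $\Gamma\asymp\min\{T,\psi(T,T)\}$. The signals of free actions then have price $\sqrt T$, and all others have price $T^{2/3}$. Up to the logarithm, this is the classification of Bartók et al. [4], as completed by Lattimore and Szepesvári [15]. Bounds involving both $L^*$ and $T$ were previously known in special models, such as label-efficient prediction [6].

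### 3.3 The zero-loss exponents

**Definition 3.3 (Coin sets).** A finite set $S\subset[0,\infty)$ is a *coin set* if $0\in S$ and every positive $r\in S$ can be written as
$$r=1+\frac{r^-+r^+}{2}\qquad\text{with } r^-\le r^+\text{ in }S.\tag{3}$$
Let $\mathcal H$ be the set of maxima of coin sets.

Consider the chain that moves from $r$ to $r^-$ or $r^+$ according to a fair coin. By (3), its expected time to reach $0$ from $r$ is $r$. Conversely, the expected absorption times of any finite absorbing chain driven by fair coins form a coin set.

**Theorem 3.4 (All zero-loss exponents).** The set of zero-loss exponents of finite games is exactly
$$\{0\}\cup\Big\{\frac{2}{2+h}:h\in\mathcal H\Big\}.$$
Each is attained by a game with losses in $\{0,1\}$ and one deterministic bit of feedback. Moreover:

1. Every exponent is rational.
2. The exponents above $8/17$ are exactly $1/2$ and $2^k/(2^{k+1}-1)$ for $k=0,1,2,\dots$.
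3. Every rational in $[0,2/5]$ is an exponent.

To see where (3) comes from, consider a test that looks for an event of frequency $\kappa_r$ against a background of frequency $\kappa_{r^-}$. It needs about $\kappa_{r^-}/\kappa_r^2$ rounds. If each round costs $\kappa_{r^+}$, its total cost is $\kappa_{r^+}\kappa_{r^-}/\kappa_r^2$. An adversary who makes every test cost $R$ takes $\kappa_r\asymp R^{-r/2}$, with exponents satisfying (3).

For apple tasting with a hypothesis class, Raman et al. [21] found only the realizable rates $1$, $\sqrt T$ and $T$. Lattimore [13] obtained nonclassical exponents by changing the model: any exponent in $[1/2,1]$ with infinitely many outcomes, and $4/7$ for Rustichini's notion of regret. Theorem 3.4 concerns finite games and ordinary regret. After rescaling, (3) is the rule that generates the fusible numbers [7], except that we allow cycles and do not restrict $r^+-r^-$.

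## 4 Unknown budget setting

We now ask for one algorithm that adapts to $L^*$. The doubling trick is unavailable, since the learner need not see its own losses. The proofs are in Appendix B.

**Theorem 4.1 (Classification of first-order bounds).** Every game has $\beta^*\in\{0,\frac12,\frac23,1,\infty\}$, and:

1. $\beta^*=0$ if and only if there are no edges. In this case one action has zero regret.
2. $\beta^*\le\frac12$ if and only if every edge is observed by the quiet signals of its free actions.
3. $\beta^*\le\frac23$ if and only if every edge is observed by the quiet signals of a self-auditing set.
4. $\beta^*\le1$ if and only if there is a constant $C$ such that every finite list $V$ has an action $c$ with
$$\Delta_c(v)\le C\big(m(v)+I_c(V)\big)\quad\text{for all }v\in V.\tag{4}$$

If $\beta^*<\infty$, Algorithm 1 with suitable parameters has $\mathbb E[\mathsf{Regret}]\lesssim(1+L^*)^{\beta^*}\log^2T$ on all sequences.

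All five cases occur. The first is immediate, and the examples below cover the others. We list an action by its loss vector and call it *blind* if its feedback is constant.

- **Exponent $1/2$.** Take any game that has an edge and shows the learner its own loss. The signals reporting a positive loss of $a$ or $b$ are quiet, and they observe $(a,b)$.
- **Exponent $2/3$.** Take blind actions $(1,0)$ and $(0,1)$, and an action $(1,1)$ that reveals the outcome.
- **Exponent $1$.** Take blind actions $(0,1)$ and $(\frac12,\frac12)$. The edge is unobserved, but the first action has regret at most $L^*$.
- **No exponent.** Take four outcomes and actions $c\in\{1,2\}$. Action $c$ loses $\mathbf 1\{x=c\}$ and sees $\mathbf 1\{x\in\{c,3\}\}$. The worst-case regret is of order $\sqrt T$. Now mix the uniform distribution on $\{3,4\}$ with mass $T^{-1/2}$ on outcome $1$, or on outcome $2$. These two points show that $\alpha=1/2$, so $\beta^*=\infty$.

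Self-auditing is what separates this section from the previous one. Take blind actions $(1,0,0,\frac12)$ and $(0,1,0,\frac12)$. Add an action $(1,1,0,1)$ that reveals which of $\{1\}$, $\{2\}$ and $\{3,4\}$ contains the outcome. This action is cheap and its quiet signals observe the edge, so the rate is $L^{2/3}$ when $L$ is known. However, its cost on outcome $4$ produces no quiet signal, so it belongs to no self-auditing set. Hence $\beta^*\ge1$.

The closest earlier results concern feedback graphs. Strongly observable graphs have $\sqrt{L^*}$ bounds [17], recently with near-optimal dependence on the graph [22], while Lee, Luo and Zhang [17] proved an impossibility result for weakly observable graphs. Theorem 4.1 locates the boundary for arbitrary losses and feedback.

## A Proofs for Section 3

### A.1 Key lemma

**Lemma A.1.** In every round, the optimal value in Step 1 of Algorithm 1 is at most $(\gamma+1)/T$.

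*Proof.* The variables $(q_c,q_c\theta^{c\sigma})$ range over a compact convex set. Expression (2) is continuous and convex in them, because its nonlinear terms are perspectives of $-\log$. By the minimax theorem, it suffices to fix a distribution of $((b,j),w,x)$ and find a choice for which (2) has expectation at most $(\gamma+1)/T$.

Let $\nu_g$ be the probability of hypothesis $g=(b,j)$, and write $L_g,R_g$ for $L_j,R_j$. Let $v_g$ be the law of $x$ given $g$, and let $u$ be the unconditional law of $x$. Put $B=\{g:\nu_g\ge\rho\}$, which is nonempty, and $V=(v_g)_{g\in B}$. By (1), some action $c$ satisfies
$$\max_{g\in B}\frac{\Delta_c(v_g)}{R_g}\le\gamma\Big(\frac1T+D\Big),\qquad D=\max_{g\in B}\frac{m(v_g)}{L_g}+I_c(V).$$
Let $q$ be the point mass at $c$. Hypotheses outside $B$ have total probability at most $K\rho=1/T$. So the first term of (2) has expectation at most $(\gamma+1)/T+\gamma D$. It remains to make the potential fall by $D/32$ in expectation.

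The potential is affine in $\xi$. For $\xi\in[0,2]^{2K}$,
$$\min_{\theta\in\Theta}\Phi(\theta,\xi)=\sum_i\log(\xi_i+\rho).\tag{5}$$
Choose $\theta^{c\sigma}$ to attain this minimum at $\mathbb E[\xi'\mid\sigma]$. The expected change of potential is then at most
$$\sum_i\mathbb E\log\frac{\mathbb E[\xi'_i\mid\sigma]+\rho}{\mathbb E[\xi_i]+\rho}.$$
Every summand is nonpositive, by Jensen's inequality and $\xi'\le\xi$. We bound the two summands belonging to a hypothesis $g=(b,j)\in B$.

For the budget coordinate, $\mathbb E\xi_i+\rho\le3\nu_g$ and $\mathbb E[\xi_i-\xi_i']=\nu_g\ell_b(v_g)/L_g$. By Jensen's inequality, the summand is at most $-m(v_g)/(3L_g)$.

For the other coordinate, Bayes' rule shows that the summand is $\mathbb E\log Y$, where
$$Y=1+\lambda(r-1),\qquad \lambda=\frac{\nu_g}{\nu_g+\rho}\ge\frac12,\qquad r=\frac{s_{c\sigma}(v_g)}{s_{c\sigma}(u)}.$$
We have $\mathbb EY=1$ and $\log Y\le Y-1-(\sqrt Y-1)^2$. Also $\sqrt Y+1\le2(\sqrt r+1)$, which gives $|\sqrt Y-1|\ge|\sqrt r-1|/4$. Hence the summand is at most $-H_c^2(u,v_g)/16$.

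The triangle inequality gives $I_c(V)\le2\sum_{g\in B}H_c^2(u,v_g)$. Summing over $B$ yields the required fall of $D/32$. ∎

*Proof of Lemma 3.1.* **Upper bound.** Fix a sequence whose best action $b$ loses at most $L_j$. Put
$$w_t=2-\sum_{s<t}\ell_b(x_s)/L_j\in[1,2].$$
Since (2) is affine in $w$, the bound of Lemma A.1 holds at $w_t$. Take expectations and sum over $t\le n$, so that the potential terms telescope. The initial potential is $3+2K\rho-2K\le0$. By (5), the final potential is at least $-2K\log(KT)$. Therefore
$$\mathbb E[\mathsf{Regret}]/R_j\le1+\gamma+64\gamma K\log(KT)\le1+65\gamma K\log(KT).$$

**Lower bound.** Fix an algorithm and a labelled list of $N$ points. Write $L_i,R_i$ for $L_{j_i},R_{j_i}$, and let $\gamma'$ be the minimum in (1) for this list. Set
$$\omega=\frac1T+\max_i\frac{m(v_i)}{L_i},\qquad \eta=\frac1{16N}.$$
Let $P_i$ describe a run of $T$ rounds with independent outcomes drawn from $v_i$. Let $\tau$ be the first $t$ with $\sum_{s\le t}(\omega+I_{c_s}(V))\ge\eta$. Then $\tau\le T$ and $\tau-1<\eta/\omega$. By the definition of $\gamma'$, on every run at least one of the events
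$$E_i=\Big\{\sum_{t\le\tau}\Delta_{c_t}(v_i)\ge R_i\gamma'\eta/N\Big\}$$
occurs. Choose $i$ with $P_1(E_i)\ge1/N$.

This event is determined by the learner's random seed and the first $\tau-1$ symbols. Along every such transcript, $\sum_{t<\tau}I_{c_t}(V)<\eta$. The two laws of the symbol in round $t$ have Hellinger affinity at least $1-I_{c_t}(V)/2$. Backward induction on the transcript tree, for each seed, shows that the laws of the transcript under $P_1$ and $P_i$ have affinity at least $1-\eta/2$. Their Hellinger distance is thus at most $\sqrt\eta$, and
$$P_i(E_i)\ge\big(N^{-1/2}-\sqrt\eta\big)^2=\frac9{16N}.$$

Let $b$ be optimal for $v_i$. The adversary draws outcomes from $v_i$. It stops after round $T$, or as soon as the cumulative loss of $b$ exceeds $L_i-1$. This is a distribution over oblivious sequences with $L^*\le L_i$. By Markov's inequality, it stops before round $\tau$ with probability at most
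$$\frac{(\eta/\omega)\,m(v_i)}{L_i/2}\le2\eta .$$
The action $c_t$ and the event $\{t\le n\}$ are determined before $x_t$ is drawn. Consequently,
$$\mathbb E[\mathsf{Regret}]\ge\mathbb E\sum_{t\le n}\Delta_{c_t}(v_i)\ge\frac7{16N}\cdot\frac{R_i\gamma'}{16N^2}\ge\frac{R_i\gamma'}{40N^3}.\qquad∎$$

If $m$ vanishes on the list, this adversary produces only sequences with $L^*=0$.

### A.2 Geometric tools

Write $\Delta_c(V)$, $m(V)$ and $s_{c\sigma}(V)$ for the maxima of these functions over $V$. Write $d_{c\sigma}(V)$ for the range (maximum minus minimum) of $s_{c\sigma}$ over $V$. With the convention $0/0=0$,
$$\frac14\max_\sigma\frac{d_{c\sigma}(V)^2}{s_{c\sigma}(V)}\ \le\ I_c(V)\ \le\ \sum_\sigma\frac{d_{c\sigma}(V)^2}{s_{c\sigma}(V)}.\tag{6}$$

We use one elementary fact repeatedly. If $f,g\ge0$ are affine on a fixed polytope and $f$ vanishes wherever $g$ does, then $f\lesssim g$. This follows by comparing them at the vertices. On $F_e$, the functions $m$ and $\Delta_c$ are affine, and $m$ vanishes exactly on the distributions supported on $Z_e$.

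**Lemma A.2 (Localization at an edge).** Suppose that no action is optimal at all points of $V$. Then there are $\delta>0$ and an edge $e$ such that:

- (a) Some action $c$ has $\Delta_c(V)\le\delta$.
- (b) Every $v\in V$ has $\operatorname{dist}(v,F_e)\lesssim\delta$.
- (c) Every set of signals that observes $e$ contains one with $d_{c\sigma}(V)\gtrsim\delta$.
- (d) For $v\in V$, free actions have $\Delta_c(v)\lesssim\delta$, cheap actions have $\Delta_c(v)\lesssim m(v)+\delta$, and quiet signals have $s_{c\sigma}(v)\lesssim m(v)+\delta$.

*Proof.* For each $v\in V$, choose a Pareto optimal action $b(v)$ that is optimal at $v$. Let
$$\delta=\max_{v,v'\in V}\Delta_{b(v')}(v),\qquad F=\bigcap_{v\in V}C_{b(v)}.$$
Then $\delta>0$ and (a) holds. Fix a maximizing pair $v,v'$. The function $\ell_{b(v')}-\ell_{b(v)}$ equals $\delta$ at $v$ and is nonpositive at $v'$.

If $F$ is empty, then $\delta\gtrsim1$ by compactness and because there are finitely many sets of actions. In this case put $O=\mathcal U$.

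If $F$ is nonempty, we use Hoffman's bound [11]: the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. It shows that every point of $V$ is within $O(\delta)$ of $F$. Take $p$ in the relative interior of $F$. A cell containing $p$ contains $F$, since gaps are affine and nonnegative on $F$. Let $O$ be a convex, relatively open neighborhood of $p$ in $\mathcal U$ that meets only such cells.

In either case, join generic interior points of $C_{b(v)}\cap O$ and $C_{b(v')}\cap O$ by a segment. The segment avoids all intersections of cells of dimension less than $M-2$. The Pareto cells along it therefore give a path of fewer than $N$ edges. By telescoping, one of these edges $e$ has $|\ell_e(v)-\ell_e(v')|\ge\delta/N$.

This proves (c), since there are finitely many observing sets. Part (b) holds because either $\delta\gtrsim1$ or $F\subseteq F_e$. Part (d) follows from (b), Lipschitz continuity and the elementary fact above. ∎

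**Hard pairs.** For each edge $e=(a,b)$, fix $u_e$ in the relative interior of $F_e$. This point has full support. Otherwise $F_e$ would affinely span the hyperplane of a facet of $\mathcal U$. Then $\ell_e$ would have one strict sign throughout the interior of $\mathcal U$, and one of $C_a,C_b$ would not be full-dimensional. When $Z_e\ne\emptyset$, let $z_e\in F_e$ be the uniform distribution on $Z_e$.

For each set of signals that fails to observe $e$, fix a vector $y$ annihilated by these signals with
$$\sum_xy(x)=0,\qquad |y|\le u_e\ \text{coordinatewise},\qquad \ell_e(y)>0.$$
Suppose $v_0\in F_e$ and $v_\pm=v_0\pm\delta y\in\mathcal U$. Then
$$m(v_+)+m(v_-)\le\ell_b(v_+)+\ell_a(v_-)=2m(v_0)-\delta\ell_e(y).$$
It follows that every action $c$ satisfies
$$\max\{\Delta_c(v_+),\Delta_c(v_-)\}\ \gtrsim\ \Delta_c(v_0)+\delta.\tag{7}$$

**Charts.** Regard a list of $N$ points as a point $V$ of the polytope $\mathcal U^N$. The functions
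$$\Delta_c(v_r),\quad m(v_r),\quad \Delta_c(V),\quad m(V),\quad s_{c\sigma}(V),\quad d_{c\sigma}(V)$$
are nonnegative and piecewise affine. Cover $\mathcal U^N$ by finitely many simplices contained in it, on each of which they are all affine.

A *chart* is one of these simplices together with an ordering $V_0,\dots,V_p$ of its vertices. To scales $1=\kappa_0\ge\dots\ge\kappa_p\ge0$ it assigns the list
$$V(\kappa)=\frac{\sum_i\kappa_iV_i}{\sum_i\kappa_i}.$$
Every list of $N$ points arises in this way from some chart. The *index* $\iota(f)$ of one of our functions is the first $i$ with $f(V_i)>0$, or $\infty$ if there is none. With $\kappa_\infty=0$, we have
$$f(V(\kappa))\asymp\kappa_{\iota(f)}.\tag{8}$$
Since $d_{c\sigma}\le s_{c\sigma}$, we also have $\iota(s_{c\sigma})\le\iota(d_{c\sigma})$.

### A.3 Proof of Theorem 3.2

Let $2\le L\le T$, and let $\Gamma(L,T)$ be (1) for the target $(L,1)$. Call the minimum over $c$ in (1) the *value* of the list. Let $\Gamma_0(T)$ be the supremum of the values of lists with $m(V)=0$, or $0$ if there are none.

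**Lemma A.3.** $\min\{\Gamma(L,T),L\}\asymp\min\{\psi(L,T),L\}$.

*Proof.* Given an edge and a number $0<R\le L$, set $P_c=R$, $L$ or $T$ according as $c$ is free, cheap or costly. Set $Q_{c\sigma}=L$ or $T$ according as the signal is quiet or noisy. A signal has price at least $R$ exactly when $P_cQ_{c\sigma}\ge R^3$.

**Upper bound.** Suppose a list has value at least $R\in(0,L]$, and apply Lemma A.2. By (a), we have $1\le\delta T/R$ and $m(V)\le\delta L/R$. Then (d) gives
$$\Delta_c(V)\lesssim\delta P_c/R,\qquad s_{c\sigma}(V)\lesssim\delta Q_{c\sigma}/R.$$
If $\psi_e<\infty$, part (c) supplies a signal of price at most $\psi_e$ with $d_{c\sigma}(V)\gtrsim\delta$. By (6),
$$R\le\frac{\Delta_c(V)}{I_c(V)}\lesssim\frac{P_cQ_{c\sigma}}{R^2}.$$
Thus $R\lesssim\psi_e$.

**Lower bound.** Fix an edge and put $R=\min\{L,\psi_e\}$. The signals of price less than $R$ fail to observe $e$. Let $y$ be the corresponding vector.

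If $Z_e\ne\emptyset$, put $\mu=L/T$ and $v_0=(1-\mu)z_e+\mu u_e$. Otherwise put $\mu=1$ and $v_0=u_e$; in this case no action is costly and no signal is noisy. Let $\delta=\mu R/L\le\mu$ and $V=(v_0+\delta y,\ v_0-\delta y)$. Both points lie in $\mathcal U$, and $m(V)\lesssim\mu$. Hence
$$1/T+m(V)/L\lesssim\delta/R.$$

At $v_0$, the gaps of cheap actions and the probabilities of quiet signals are $\gtrsim\mu$. The gaps of costly actions and the probabilities of noisy signals are $\gtrsim1$, since they are positive at both $z_e$ and $u_e$. Together with (7), this gives
$$\Delta_c(V)\gtrsim\delta P_c/R\ge\delta,\qquad s_{c\sigma}(V)\gtrsim\delta Q_{c\sigma}/R.$$
A signal of price less than $R$ has range zero. Every other signal has range $\lesssim\delta$, so
$$\frac{d_{c\sigma}(V)^2}{s_{c\sigma}(V)}\lesssim\frac{\delta R}{Q_{c\sigma}}\le\frac{\delta P_c}{R^2}\lesssim\frac{\Delta_c(V)}R.$$
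By (6), the value of $V$ is $\gtrsim R$. ∎

**Lemma A.4.** We have $\Gamma(L,T)\lesssim\max\{L,\Gamma_0(T)\}$. Moreover, $1+\Gamma_0(T)\asymp T^\alpha$, where $\alpha=0$ or $\alpha=2/(2+h)$ for some $h\in\mathcal H$.

*Proof.* Fix a chart and put $k=\max_c\iota(\Delta_c(V))$. If $k=\infty$, all its lists have value zero. If $\iota(m(V))\le k<\infty$, some action has $\Delta_c(V)\lesssim m(V)$ by (8). The value is then $\lesssim L$, and it is zero when $m(V)=0$.

It remains to consider $\iota(m(V))>k$. Replace $\kappa_i$ by zero for all $i>k$. This makes $m(V)=0$ and changes every $\Delta_c(V)$ by a bounded factor. Each ratio $d_{c\sigma}^2/s_{c\sigma}$ either vanishes or changes by a bounded factor, because $\iota(s_{c\sigma})\le\iota(d_{c\sigma})$. So the value decreases by at most a constant factor. This proves the first claim.

After the replacement, the value is zero if $\kappa_k=0$. Otherwise, by (6) and (8), it is within constant factors of
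$$\min\Big\{T\kappa_k,\ \min_{(i,j,l)\in E}\frac{\kappa_j\kappa_l}{\kappa_i^2}\Big\},\tag{9}$$
where $E$ consists of the triples $(\iota(d_{c\sigma}),\iota(\Delta_c),\iota(s_{c\sigma}))$ whose first entry is at most $k$.

For $R>1$, write $\kappa_i=R^{-a_i/2}$. Then (9) is at least $R$ exactly when $R^{1+a_k/2}\le T$ and
$$0=a_0\le a_1\le\dots\le a_k,\qquad a_i\ge1+\frac{a_j+a_l}2\quad\text{for all }(i,j,l)\in E.\tag{10}$$
If (10) is infeasible, (9) is at most $1$. Otherwise the supremum of (9) is $T^{2/(2+h)}$, where $h$ is the least feasible value of $a_k$.

Among the solutions with $a_k=h$, take one that minimizes $\sum_ia_i$, and let $S$ be the set of its coordinates. Every positive $r\in S$ is the left side of a tight constraint from $E$. If it were not, we could slightly lower all coordinates equal to $r$ and remain feasible. Hence $S$ is a coin set and $h\in\mathcal H$. Taking the maximum over the finitely many charts proves the second claim. ∎

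*Proof of Theorem 3.2.* Lemma A.3 and the inequality $\Gamma\ge\Gamma_0$ give $\Gamma\gtrsim\Gamma_0+\min\{L,\psi\}$. Conversely, by Lemma A.4, either $\Gamma\lesssim\Gamma_0$ or $\Gamma\lesssim L$. In the latter case $\Gamma\lesssim\min\{L,\psi\}$ by Lemma A.3. Therefore
$$1+\Gamma(L,T)\asymp T^\alpha+\min\{L,\psi(L,T)\},$$
and Lemma 3.1 proves the theorem for $L\ge2$.

For $L<2$, the upper bound follows from $\mathfrak R(L,T)\le\mathfrak R(2,T)$. The lower bound follows from $\mathfrak R(0,T)\gtrsim\Gamma_0(T)$, which holds by the last sentence of Section A.1. ∎

### A.4 Proof of Theorem 3.4

Lemma A.4 shows that no other exponents occur. A game with identically zero losses has exponent $0$. Now let $S$ be a coin set with maximum $h$, and fix representations (3). Note that $r^-\le r-1$.

**The game.** An outcome consists of a sign in $\{+,-\}$ and a type in $S\cup\{*\}$. There are three kinds of action.

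- Two blind *guesses*, one for each sign, lose $1$ when the sign is wrong.
- The *safe* action loses $1$ when the type is $h$, and sees its loss.
- For each positive $r\in S$ and each sign $\varepsilon$, a *test* loses $1$ when the type is $r^+$ or $h$. It sees the indicator of the event that the type is $r^-$ or the outcome is $(\varepsilon,r)$.

All other losses are zero. We show that $\Gamma_0(T)\asymp T^{2/(2+h)}$.

**Lower bound.** Put $R=T^{2/(2+h)}$. Give each type $r\in S$ probability $\kappa_r=R^{-r/2}/(2|S|)$, and give the remaining mass, at least $1/2$, to $*$. Let $v_\pm$ have this distribution of types and the fixed sign $\pm$. For $V=(v_+,v_-)$ we have $m(V)=0$, and every action has
$$\Delta_c(V)\ge\kappa_h\asymp R/T.$$
The guesses and the safe action have $I_c(V)=0$. By (6) and (3), a test for $r$ has
$$I_c(V)\le\frac{2\kappa_r^2}{\kappa_{r^-}}=\frac{2\kappa_{r^+}}R\le\frac{2\Delta_c(V)}R .$$
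So $V$ has value $\gtrsim R$.

**Upper bound.** Let $V$ have $m(V)=0$ and value $R>64$. If the safe action had zero loss at some point of $V$, it would satisfy $I_c(V)\ge\Delta_c(V)$, and the value would be at most $1$. It therefore has positive loss at every point, and so does every test. Each point must then be supported on a single sign. Both signs occur, since the value is positive.

Let $\kappa_r$ be the largest probability of type $r$ on $V$. The safe action gives $R\le T\kappa_h$.

For positive $r$, the probabilities that the two tests for $r$ return $1$ under $v$ differ by $v(+,r)-v(-,r)$. This difference has range at least $\kappa_r$ on $V$. So for one of the two tests, the probability of returning $1$ has range at least $\kappa_r/2$. That probability is at most $\kappa_{r^-}+\kappa_r$, and the gap of the test is at most $\kappa_{r^+}+\kappa_h$. Put $Q=R/64>1$. Then (6) gives
$$Q\kappa_r^2\le\max\{\kappa_{r^+},\kappa_h\}\cdot\max\{\kappa_{r^-},\kappa_r\}.\tag{11}$$

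Let $\Lambda=\max_{r\in S}\kappa_rQ^{r/2}>0$, and let $r$ be the smallest maximizer. Suppose $r>0$. The first factor on the right of (11) is at most $\Lambda Q^{-r^+/2}$, because $h\ge r^+$. The second is strictly less than $\Lambda Q^{-r^-/2}$, because $r^-<r$. Their product is therefore less than $\Lambda^2Q^{1-r}=Q\kappa_r^2$, which contradicts (11).

Hence $r=0$ and $\Lambda\le1$. It follows that $R\le TQ^{-h/2}$, that is, $R\lesssim T^{2/(2+h)}$.

**Part 1.** The chain of a coin set is absorbing, since $r^-\le r-1$. Its absorption times are the unique solution of a linear system with rational coefficients, so they are rational.

**Part 2.** Positive elements of a coin set are at least $1$. If $0<r<2$, then (3) forces $r^-=0$ and $r^+=2r-2<r$. By induction, every element below $2$ has the form $2-2^{1-k}$ with $k\ge0$. Initial segments of this sequence are coin sets, and so is $\{0,2\}$.

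Suppose a maximum $h$ lies in $(2,9/4)$. Then $h^-\ne0$, as otherwise $h^+=2h-2>h$. So $h^-\ge1$ and $2<h^-+h^+<5/2$. This forces $1<h^+<3/2$, which we have just excluded. Applying $h\mapsto2/(2+h)$ gives Part 2.

**Part 3.** Let $h\ge3$ be rational with denominator $q$, and put
$$S=\{0,1\}\cup\big(\tfrac1q\mathbb Z\cap[2,h]\big).$$
This is a coin set. For $r=1$, take $(r^-,r^+)=(0,0)$. For $r\ge2$, take $(0,2r-2)$ if $r\le5/2$, take $(1,2r-3)$ if $5/2<r\le3$, and take $(r-1,r-1)$ if $r>3$. So every rational $h\ge3$ lies in $\mathcal H$. ∎

## B Proofs for Section 4

### B.1 A criterion for an exponent

For a finite list $V$ and a real number $n\ge1$, define
$$G_\beta(V,n)=\min_c\max_{v\in V}\frac{n\Delta_c(v)}{(1+nm(v))^\beta\,(1+nI_c(V))}.\tag{12}$$

**Lemma B.1.** If $G_\beta$ is bounded, then Algorithm 1 achieves $\mathbb E[\mathsf{Regret}]\lesssim(1+L^*)^\beta\log^2T$. Conversely, if the game admits $\beta$, then $G_\beta(V,n)\lesssim\log^Cn$ for some $C$, all $V$ and all $n\ge2$.

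*Proof.* For the first claim, use the target $L_j=2^j$, $R_j=L_j^\beta$ for $1\le j\le\lceil\log_2T\rceil$. Given a labelled list, define $n\ge1$ by
$$1/n=1/T+\max_im(v_i)/L_{j_i}.$$
Then $1+nm(v_i)\le2L_{j_i}$, so $\Gamma\le2^\beta\sup G_\beta$. Apply the upper bound of Lemma 3.1 with the least $L_j\ge L^*$.

For the converse, take $T=\lceil n\rceil$. Give $v_i$ the budget $L_i=2+nm(v_i)$ and the allowance $R_i=L_i^\beta$. Then $1/T+\max_im(v_i)/L_i\le2/n$. By the lower bound of Lemma 3.1,
$$G_\beta(V,n)\lesssim\Gamma\lesssim\mathrm{val}\lesssim\log^Cn.\qquad∎$$

### B.2 Proof of Theorem 4.1

We show that each of the four conditions gives the stated bound. We also show that its failure rules out every exponent below the next value in $0,\frac12,\frac23,1,\infty$.

**The conditions are sufficient.** If there are no edges, apply Lemma A.2 to the list of vertices of $\mathcal U$. It shows that one action is optimal for every outcome. If (4) holds, then $G_1\le C$ and Lemma B.1 applies.

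For conditions 2 and 3, fix $V$ and $n$. We may assume that Lemma A.2 applies, as otherwise $G_\beta(V,n)=0$. Let $A$ be the self-auditing set whose quiet signals observe the resulting edge. Under condition 2, $A$ is the set of free actions.

Put $m_0=\min_{v\in V}m(v)$. Let $\zeta$ be the largest value of $s_{c\sigma}(V)$ among the quiet signals of $A$. By self-auditing, the gap on $F_e$ of each action in $A$ is at most a constant times the sum of the probabilities of these signals. Lemma A.2(b) therefore gives
$$\Delta_c(V)\lesssim\zeta+\delta\qquad\text{for all }c\in A.$$
At a point of $V$ attaining $m_0$, Lemma A.2(d) bounds the probability of each of these signals by $C_1(m_0+\delta)$, for a constant $C_1\ge1$.

Suppose first that $\zeta\ge2C_1(m_0+\delta)$. A signal attaining $\zeta$ then has range at least $\zeta/2$. Its action satisfies $I_c(V)\gtrsim\zeta\gtrsim\Delta_c(V)$, so $G_\beta(V,n)\lesssim1$.

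Otherwise, Lemma A.2(c) supplies $c\in A$ with
$$I_c(V)\gtrsim\frac{\delta^2}{m_0+\delta},\qquad\Delta_c(V)\lesssim m_0+\delta .$$
Under condition 2 we have the stronger bound $\Delta_c(V)\lesssim\delta$. Use either this action or the action of Lemma A.2(a). This gives
$$G_\beta(V,n)\lesssim\frac{\min\{n\delta,\ (1+m_0/\delta)^p\}}{(1+nm_0)^\beta},$$
with $p=1$ under condition 2 and $p=2$ under condition 3.

If $m_0\le\delta$, the numerator is at most $4$. If $m_0>\delta$, bounding the minimum by a weighted geometric mean shows that the numerator is $\lesssim(nm_0)^{p/(p+1)}$. Hence $G_{p/(p+1)}$ is bounded, and Lemma B.1 applies.

**Failure of condition 1 or 2.** Put $L=\sqrt T$ in Theorem 3.2. If an edge exists, then $\psi\ge\sqrt L$, so $\beta^*\ge1/2$. If condition 2 fails, then $\psi\ge L^{2/3}$, so $\beta^*\ge2/3$.

**Failure of condition 3.** Let $e$ be an edge at which it fails. If $Z_e=\emptyset$, all signals are quiet and the set of all actions is vacuously self-auditing. Then $\psi_e=\infty$, and Theorem 3.2 gives $\beta^*\ge1$.

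Assume $Z_e\ne\emptyset$. Let $W_0$ be the set of distributions supported on $Z_e$, and define
$$A_i=\{c:\Delta_c=0\text{ on }W_i\},\qquad W_{i+1}=\{u\in F_e:\text{all quiet signals of }A_i\text{ vanish at }u\}.$$
Since $W_0\subseteq W_1$, the polytopes $W_i$ increase and the sets $A_i$ decrease. Choose $k\ge1$ with $A_k=A_{k+1}$. Then $A_k$ is self-auditing, so its quiet signals fail to observe $e$. Let $y$ be the corresponding vector from Section A.2. Fix $w_i$ in the relative interior of $W_i$, so that $\Delta_c(w_i)>0$ whenever $c\notin A_i$.

Let $0\le\beta<1$, let $B=2/(1-\beta)$, and let $X\ge2$. For $0\le i\le k+1$, put
$$X_i=X^{B^{k+1-i}},\qquad n=X_0,\qquad\kappa_i=X_i/n,\qquad\delta=\kappa_{k+1}.$$
Let $V$ consist of the points
$$v_0=(1-\delta)z_e+\delta u_e,\qquad v_\pm=v_0\pm\delta y,\qquad v_i=(1-\kappa_i)v_0+\kappa_iw_i\quad(1\le i\le k).$$
They satisfy $m(v_\pm)\lesssim\delta$, and $m(v_i)\lesssim\kappa_i$ for $0\le i\le k$.

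By the triangle inequality, $I_c(V)\le4\max_{v\in V}H_c^2(v,v_0)$. The contribution of a signal $(c,\sigma)$ to $H_c^2(v,v_0)$ is bounded as follows.

- A noisy signal has probability $\gtrsim1$ at $v_0$, so it contributes $\lesssim\kappa_1^2\le1/n$.
- For $v=v_j$ with $j\ge1$, a quiet signal contributes at most $\kappa_j$. If $c\in A_{j-1}$, then $s_{c\sigma}(v_j)=(1-\kappa_j)s_{c\sigma}(v_0)$, and it contributes at most $\kappa_j^2\le1/n$.
- For $v=v_\pm$, a quiet signal contributes $\lesssim\delta$. It contributes zero if $c\in A_k$.

If $c\in A_k$, these bounds give $nI_c(V)\lesssim1$. By (7), its ratio in (12) is $\gtrsim X^{1-\beta}$ at one of $v_\pm$.

Otherwise, let $i\le k$ be the first index with $c\notin A_i$. Then $nI_c(V)\lesssim X_{i+1}$ and $n\Delta_c(v_i)\gtrsim X_i$. Its ratio at $v_i$ is therefore
$$\gtrsim\ X_i^{1-\beta}/X_{i+1}=X_{i+1}\ge X.$$

Thus $G_\beta(V,n)\gtrsim X^{1-\beta}$, while $\log n\asymp\log X$. By Lemma B.1, the game does not admit $\beta$. Hence $\beta^*\ge1$.

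**Failure of condition 4.** We prove the contrapositive. Suppose the game admits some finite $\beta$, and put $B=2\beta+2$. Fix a chart with vertices $V_0,\dots,V_p$. For $X\ge2$, set
$$X_i=X^{B^{p-i}},\qquad X_\infty=0,\qquad n=X_0,\qquad\kappa_i=X_i/n.$$
By Lemma B.1, there is one action $c$ whose ratios in (12) at $V(\kappa)$ are all $\lesssim\log^CX$ for an unbounded set of $X$.

Let $q$ be the least $i$ such that $\iota(d_{c\sigma})=\iota(s_{c\sigma})=i$ for some $\sigma$, or $\infty$ if there is none. Since $X_i^2\le X_l$ whenever $l<i$, equations (6) and (8) give
$$nI_c(V(\kappa))\lesssim1+X_q.$$
Fix $r\le N$, and let $j=\iota(\Delta_c(v_r))$ and $\mu=\iota(m(v_r))$. For the chosen values of $X$,
$$X_j\lesssim(1+X_\mu)^\beta(1+X_q)\log^CX .$$
If $j<\min\{\mu,q\}$, the right side is $\lesssim X_j^{1/2}\log^CX$, which is impossible because $X_j\ge X$. Therefore $j\ge\min\{\mu,q\}$.

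This conclusion concerns only the indices. So for *every* choice of scales $\kappa$ in this chart,
$$\Delta_c(v_r)\asymp\kappa_j\le\kappa_\mu+\kappa_q\lesssim m(v_r)+I_c(V).$$
There are finitely many charts, so (4) holds with one constant for all lists of $N$ points. If a longer list violated (4), keeping one violating point for each action would give a violating list of $N$ points. Thus condition 4 holds, and the proof is complete. ∎
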